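\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\RBV}{\mathcal{R}\mathrm{BV}^2}
\newcommand{\RTV}{\mathcal{R}\mathrm{TV}^2}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{How Wide Are the Bottlenecks of Optimal Deep ReLU Networks?\\
A Dimension-Free Representer Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parhi and Nowak proved that fitting $N$ data points over compositions of Radon-domain bounded variation spaces is solved by a deep ReLU network with at most $Nd_\ell$ neurons in layer $\ell$, where $d_\ell$ is a prescribed intermediate dimension. We remove the dependence on $d_\ell$ without changing their problem. For every loss and every solution, the norms of the components of an intermediate layer, sorted by size, halve every $O(N^{3/2})$ steps. For locally Lipschitz losses, at most $O(\min\{N^{3/2}\log\kappa,\kappa^2\})$ components are nonzero, where $\kappa$ compares the sensitivity of the loss with the regularization parameter. This bounds the ranks of the weight matrices, and $N$ times as many neurons suffice. We prove that the exponent $3/2$ is optimal and that the logarithm cannot be dropped: unlike for weight decay, no bound that depends only on $N$ can be subexponential.
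\end{abstract}

\section{Introduction}

Many methods for learning a function from samples $(x_1,y_1),\dots,(x_N,y_N)$ minimize a loss plus a norm over an infinite-dimensional space. A representer theorem makes such a problem finite by exhibiting a solution of bounded size. For kernel methods $N$ terms suffice. The same holds for single-hidden layer networks with rectified linear unit (ReLU) activations and scalar output, where the space is $\RBV$, the functions of second-order bounded variation in the Radon domain \cite{OWSS,PN21}. In both cases the sample size alone limits the size of the model.

Parhi and Nowak \cite[Theorem~3.2]{PN22} obtained a deep version. They optimize over compositions $f^{(L)}\circ\dots\circ f^{(1)}$, where the components of $f^{(\ell)}:\R^{d_{\ell-1}}\to\R^{d_\ell}$ lie in $\RBV$, and they penalize the sum of the norms of all components. We call these components \emph{channels}. Their theorem provides a solution that is a deep ReLU network with at most $Nd_\ell$ neurons in layer $\ell$ and weight matrices of rank at most $d_\ell$. The bottleneck dimensions $d_1,\dots,d_{L-1}$, however, are chosen by the user, and both bounds grow without limit as this choice is relaxed.

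This paper shows that the regularizer limits the number of channels by itself, however many are offered.

\subsection{Contributions}
All results concern the variational problem of \cite{PN22} with its original norm.
\begin{enumerate}
\item Under the hypotheses of \cite[Theorem~3.2]{PN22}, the sorted channel norms of every solution halve every $O(N^{3/2})$ steps. It follows that $O(N^{3/2}\log(2/\epsilon))$ channels reproduce the fitted values exactly, with the regularizer increased by a factor of at most $1+\epsilon$. The constants are absolute.
\item For locally Lipschitz losses, such as the squared, hinge and cross-entropy losses, we replace the width bound $Nd_\ell$, $\ell<L$, by
\[
N\min\{d_\ell,\ CN^{3/2}\log\kappa,\ \kappa^2\}.
\]
The minimum bounds the number of nonzero channels of every solution. The number $\kappa$, defined in \eqref{eq:kappa}, is bounded independently of the intermediate dimensions. For the losses just named, bounded data, fixed depth and a fixed regularization weight per sample, the width is $O(N)$.
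\item We construct data for which $\kappa$ is polynomial in $N$ and every solution has $\Omega(N^{3/2}/\log^4N)$ nonzero channels. We also construct data that force $\Omega(\log\kappa)$ channels and neurons, where this number can be exponential in $N$.
\end{enumerate}

\subsection{Connections to low-rank training}
Linear bottlenecks and factorized weight matrices are used in practice to save parameters and communication \cite{GNG,WAP}. In \cite{PN22} the low rank of the solutions comes from choosing $d_\ell$ small. Our theorem shows that exact rank deficiency also arises from the penalty, and that the optimal value stops improving beyond an explicit bottleneck dimension. We have not optimized the constant $C$, and it is too large to guide the design of a practical network.

\subsection{Related work}
The later width bounds that we know of concern other regularizers. For weight decay, Jacot et al.\ \cite{JGHG} show that $N(N+1)$ neurons per layer suffice. The closest work is that of Shenouda et al.\ \cite{SPLN}. They measure the output weights of a neuron in the Euclidean norm, obtain $\min\{N^2,ND\}$ neurons for a layer with $D$ outputs, and compose such layers as in \cite{PN22}. Theorem~\ref{thm:lower} shows that a bound of this form is false for the norm of \cite{PN22}. Bartolucci et al.\ \cite{BDRV} bound each width by $N$ times the next, which is exponential in the depth. Heeringa et al.\ \cite{HSB} obtain $N$ neurons per layer for kernel chains, a different construction. Further deep function spaces and representer theorems appear in \cite{NN,OP}. For the problem of \cite{PN22} itself, we know of no earlier bound that is independent of $d_\ell$.

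The exponent $3/2$ comes from convex geometry. Bezdek and Litvak \cite{BL} introduced the vertex index of a symmetric convex body in $\R^N$, and Gluskin and Litvak \cite{GL} bounded it by $CN^{3/2}$ using the sparsification theorem of Batson, Spielman and Srivastava \cite{BSS}. Lemma~\ref{lem:cover} adapts their idea so as to control two operator norms at once. The bound $\kappa^2$ follows the pattern of the usual bound on the support of the lasso \cite{BRT}, and one lower bound uses Maurey's sampling argument \cite{Pisier}. The main new steps are an exact exchange of channels between two layers (Lemma~\ref{lem:exchange}) and an embedding of a matrix factorization problem into the variational problem (Lemma~\ref{lem:reduction}).

\subsection{Roadmap}
Section~\ref{sec:prelim} recalls the function spaces and states the exchange lemma. Section~\ref{sec:main} contains the representer theorem, Section~\ref{sec:apps} its consequences for training and compression, and Section~\ref{sec:lower} the lower bounds. The longer proofs are in the appendices.

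\section{Preliminaries}\label{sec:prelim}
We write $\rho(t)=\max\{0,t\}$, and $e_i$ and $\one$ for the coordinate vectors and the all-ones vector. Scalar functions and inequalities apply to vectors entrywise. The operator norm of a matrix on $\ell^p$ is $\norm{\cdot}_{p\to p}$.

\subsection{Single-hidden layer ReLU networks and their atoms}
The Banach space $\RBV(\R^d)$ of \cite{PN22} carries the norm
\[
\norm{h}=\RTV(h)+|h(0)|+\sum_{i=1}^d|h(e_i)-h(0)|,
\]
where the seminorm $\RTV$ is the second-order total variation in the Radon domain. The space $\RBV(\R^d;\R^D)$ consists of the maps $h=(h_1,\dots,h_D)$ with channels in $\RBV(\R^d)$, and $\norm{h}=\sum_m\norm{h_m}$. A \emph{shallow network} with $K$ neurons is a map
\begin{equation}\label{eq:shallow}
h(x)=\sum_{k=1}^K v_k\,\rho(w_k^\T x-b_k)+Cx+c_0=V\rho(Wx-b)+Cx+c_0 .
\end{equation}
We use only the following two properties of the norm.

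\begin{proposition}[{\cite{PN21} and \cite[Section~2]{PN22}}]\label{prop:known}
\leavevmode
\begin{enumerate}
\item A scalar-valued network \eqref{eq:shallow} whose neurons have distinct hyperplanes $\{w_k^\T x=b_k\}$ satisfies $\RTV(h)=\sum_k|v_k|\norm{w_k}_2$.
\item For every $h\in\RBV(\R^d)$ and any $N$ points, some shallow network with at most $N$ neurons agrees with $h$ at these points and has norm at most $\norm{h}$.
\end{enumerate}
\end{proposition}

For $w\in\R^d$ and $b\ge0$, put
\begin{equation}\label{eq:g}
g_{w,b}(x)=\rho(w^\T x-b)-\sum_{i=1}^d\rho(w_i-b)\,x_i .
\end{equation}
This is the kernel used in \cite[Appendix~A]{PN22}. It vanishes at $0,e_1,\dots,e_d$, so $\norm{g_{w,b}}=\norm{w}_2$. An \emph{atom} is one of the functions $\pm g_{w,b}$ with $\norm{w}_2=1$ and $b\ge0$, a signed coordinate $\pm x_i$, or a constant $\pm1$. Its \emph{weight vector} $w=w(\psi)$ is $w$, $e_i$ or $0$, respectively.

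\begin{lemma}\label{lem:atoms}
Every scalar-valued shallow network can be written as $h=\int\psi\,d\mu(\psi)$, where $\mu$ is a finitely supported nonnegative measure on atoms with total mass $\norm{h}$. Every atom satisfies
\begin{equation}\label{eq:lip}
|\psi(x)-\psi(x')|\le\sum_i|w_i|\,|x_i-x_i'|\le\norm{x-x'}_2,
\qquad |\psi(x)|\le\max\{1,\norm{x}_2\}.
\end{equation}
\end{lemma}
\begin{proof}
By homogeneity and the identity $\rho(t)=\rho(-t)+t$, we can write $h=\sum_kv_kg_{w_k,b_k}+c^\T x+c_0$ with unit vectors $w_k$, biases $b_k\ge0$ and distinct hyperplanes. Then $h(0)=c_0$ and $h(e_i)-h(0)=c_i$, so $\norm{h}=\sum_k|v_k|+\norm{c}_1+|c_0|$. The gradient of $g_{w,b}$ is $\min\{w,b\}$ where $w^\T x>b$, and $-\rho(w-b)$ where $w^\T x<b$. Both are bounded entrywise in absolute value by $|w|$, which gives \eqref{eq:lip}.
\end{proof}

\subsection{Exchanging channels between consecutive layers}
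On $N$ data points a channel is a vector in $\R^N$. The first lemma expresses any number of such vectors through $O(N)$ rescaled ones, with small coefficients.

\begin{lemma}\label{lem:cover}
Let $z_m\in\R^N$ and $\tau_m\ge0$ be indexed by a finite nonempty set $A$. There are a set $I\subset A$ with $|I|\le8N$, numbers $a_i>0$ and a matrix $B\in\R^{I\times A}$ such that $z_m=\sum_{i\in I}B_{im}a_iz_i$ for all $m\in A$, and
\[
\norm{B}_{1\to1}\le\tfrac15,\qquad \norm{B}_{2\to2}\le\tfrac15,\qquad
\sum_{i\in I}a_i\tau_i\le128\Big(N\sum_{m\in A}\tau_m^2+N^3\max_{m\in A}\tau_m^2\Big)^{1/2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:cover}. A linear substitution of these expansions into the next layer need not respect its norm, because the correction term in \eqref{eq:g} is nonlinear in $w$. We therefore replace each neuron by an average of neurons. All of them have the original preactivations on the data, and their correction terms average to the original one.

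\begin{lemma}\label{lem:exchange}
Let $h:\R^{d'}\to\R^d$ and $F:\R^d\to\R^D$ be shallow networks, and fix $N$ points in $\R^{d'}$. Put $\tau_m=\norm{h_m}$, and let $\mu_j$ represent $F_j$ as in Lemma~\ref{lem:atoms}. For every $A\subset\{1,\dots,d\}$ with $|A|\ge32N$, there are shallow networks $\tilde h,\tilde F$ with the same input and output dimensions such that:
\begin{enumerate}
\item $\tilde F\circ\tilde h=F\circ h$ at the $N$ points, and $\tilde h_m=h_m$ for $m\notin A$;
\item at most $32N$ of the channels $\tilde h_m$, $m\in A$, are nonzero, and
\[
\sum_{m\in A}\norm{\tilde h_m}\le512\Big(N\sum_{m\in A}\tau_m^2+N^3\max_{m\in A}\tau_m^2\Big)^{1/2};
\]
\item $\norm{\tilde F_j}\le\norm{F_j}-\frac1{10}\sum_{m\in A}\int w_m^2\,d\mu_j$ for every $j$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:exchange}.

\section{A Dimension-Free Representer Theorem for Deep ReLU Networks}\label{sec:main}
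Fix positive integers $d_0,\dots,d_L$, data $(x_n,y_n)\in\R^{d_0}\times\R^{d_L}$ for $n=1,\dots,N$, a lower semicontinuous loss $\Loss$ with values in $[0,\infty)$, and $\lambda>0$. The problem of \cite{PN22} is
\begin{equation}\label{eq:P}
\min_{\substack{f^{(\ell)}\in\RBV(\R^{d_{\ell-1}};\R^{d_\ell})\\ \ell=1,\dots,L}}\ \sum_{n=1}^N\Loss(y_n,f(x_n))+\lambda\sum_{\ell=1}^L\norm{f^{(\ell)}},
\qquad f=f^{(L)}\circ\dots\circ f^{(1)} .
\end{equation}
A \emph{network solution} is a solution in which each $f^{(\ell)}$ has the form \eqref{eq:shallow}, with $K^{(\ell)}$ neurons and matrices $V^{(\ell)},W^{(\ell)}$. By \cite[Theorem~3.2]{PN22}, one exists with $K^{(\ell)}\le Nd_\ell$. Put
\begin{equation}\label{eq:M}
M=\lceil2^{10}N^{3/2}\rceil+2^{20}N,\qquad\text{so that}\qquad 512\,(NM+N^3)^{1/2}\le M/2 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $(f^{(1)},\dots,f^{(L)})$ be any solution of \eqref{eq:P}, and let $1\le\ell<L$. Let $\tau_1\ge\tau_2\ge\cdots$ be the norms of the channels of $f^{(\ell)}$, with $\tau_m=0$ for $m>d_\ell$, and let $r_\ell$ be the number of nonzero channels.
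\begin{enumerate}
\item For every $j\ge1$ we have $\tau_{j+M}\le\tau_j/2$.
\item Suppose that each $\Loss(y_n,\cdot)$ is $\Lambda_n$-Lipschitz for $\norm{\cdot}_1$ in a neighborhood of $f(x_n)$. Put $R=\max\{1,\max_n\norm{x_n}_2\}$, $S=\max\{1,\max_k\norm{f^{(k)}}\}$ and
\begin{equation}\label{eq:kappa}
\kappa=\max\Big\{2,\ \frac{RS^{L-1}}{\lambda}\sum_{n=1}^N\Lambda_n\Big\}.
\end{equation}
Then
\[
r_\ell\le r_*:=\min\{M\log_2(20\kappa^2),\ \kappa^2\}.
\]
Moreover, there is a network solution with the same fitted values such that $K^{(L)}\le Nd_L$ and, for all $\ell<L$,
\[
K^{(\ell)}\le N\min\{d_\ell,r_*\},\qquad
\operatorname{rank}\big(W^{(\ell+1)}V^{(\ell)}\big)\le\min\{d_\ell,r_*\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:kappa}
The number $\kappa$ can be bounded before the problem is solved. Let $J_0=\sum_n\Loss(y_n,0)$. Comparison with the zero network gives $S\le\max\{1,J_0/\lambda\}$. By \eqref{eq:lip} the fitted values then lie in a ball that does not depend on $d_1,\dots,d_{L-1}$, and this bounds the $\Lambda_n$ for any locally Lipschitz loss. For the squared loss we may take $\sum_n\Lambda_n\le N+2\sqrt{NJ_0}$.

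Suppose that $R$ and $J_0/N$ are bounded, that $\lambda\le N/2$, and that the loss is the squared loss or is uniformly Lipschitz. Then $\log\kappa=O(L\log(N/\lambda))$, and so
\[
r_\ell=O\big(LN^{3/2}\log(N/\lambda)\big),\qquad K^{(\ell)}=O\big(LN^{5/2}\log(N/\lambda)\big).
\]
If $L$ and $\lambda/N$ are fixed as well, then $r_\ell=O(1)$ and $K^{(\ell)}=O(N)$.
\end{remark}

\begin{remark}\label{rem:interp}
The proof of item~1 never changes the fitted values. That item therefore also holds for minimum-norm interpolation.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply item~2 of Proposition~\ref{prop:known} to each nonzero channel, at the $N$ inputs that its layer receives. This preserves all intermediate values on the data. By optimality it also preserves the norm of every channel. We may thus assume that each layer is a shallow network with at most $N$ neurons per nonzero channel, and that the rows of $V^{(\ell)}$ belonging to zero channels vanish. The bounds on widths and ranks then follow from the bound on $r_\ell$.

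Order the channels of $f^{(\ell)}$ by decreasing norm. Let $\mu$ be the sum of the measures that represent the channels of $f^{(\ell+1)}$, and put
\[
\omega_m=\int|w_m|\,d\mu,\qquad\beta_m=\int w_m^2\,d\mu .
\]
If $j+M-1\le d_\ell$, apply Lemma~\ref{lem:exchange} to $f^{(\ell)}$ and $f^{(\ell+1)}$ with $A=\{j,\dots,j+M-1\}$. The loss is unchanged, so the regularizer cannot decrease. With \eqref{eq:M}, this gives
\begin{equation}\label{eq:block}
\sum_{m=j}^{j+M-1}\Big(\tau_m+\frac{\beta_m}{10}\Big)\le512\,(NM+N^3)^{1/2}\tau_j\le\frac M2\,\tau_j .
\end{equation}
The left side is at least $M\tau_{j+M}$. If instead $j+M-1>d_\ell$, then $\tau_{j+M}=0$. This proves item~1.

For item~2, fix $m\le r_\ell$ and multiply channel $m$ by $1-t$, where $t>0$ is small. The regularization term decreases by $\lambda t\tau_m$. By \eqref{eq:lip}, the inputs of layer $\ell$ have Euclidean norm at most $RS^{\ell-1}$, so the values of the channel change by at most $t\tau_mRS^{\ell-1}$. Measured in $\norm{\cdot}_1$, layer $\ell+1$ multiplies this change by at most $\omega_m$, and each later layer by at most $S$. Optimality gives
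\[
\lambda t\tau_m\le t\tau_m\,\omega_mRS^{L-2}\sum_n\Lambda_n ,
\]
and hence $\omega_m\ge S/\kappa$. The mass of $\mu$ is at most $S$, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:beta}
\beta_m\ge S/\kappa^2\qquad(m\le r_\ell).
\end{equation}
Since $\sum_m\beta_m\le S$, we obtain $r_\ell\le\kappa^2$.

For the other bound we may assume $r_\ell\ge M$. Take $j=r_\ell-M+1$. By \eqref{eq:block}, \eqref{eq:beta} and item~1,
\[
\frac{S}{5\kappa^2}\le\tau_j\le2^{-\lfloor(j-1)/M\rfloor}S\le2^{\,2-r_\ell/M}S .
\]
Thus $r_\ell\le M\log_2(20\kappa^2)$.
\end{proof}

\section{Applications to Deep Network Training and Compression}\label{sec:apps}
The theorem allows the intermediate dimensions to be optimized along with the layers.

\begin{corollary}
Let the loss be locally Lipschitz in its second argument, and compute $r_*$ from a bound on $\kappa$ as in Remark~\ref{rem:kappa}. The infimum of \eqref{eq:P} over all $d_1,\dots,d_{L-1}$ is attained by a network with $d_\ell=\lfloor r_*\rfloor$ and $K^{(\ell)}\le Nr_*$ for $\ell<L$. Padded with zeros, this network solves \eqref{eq:P} for all larger intermediate dimensions.
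\end{corollary}
\begin{proof}
By \eqref{eq:g}, restricting an atom to a coordinate subspace, or adding unused inputs to it, gives a function of norm at most one. So deleting or inserting zero channels in a network does not increase the objective. By Theorem~\ref{thm:main}, these operations turn a network solution for any intermediate dimensions into a network with $d_\ell=\lfloor r_*\rfloor$.
\end{proof}

If a small increase of the regularizer is allowed, the bounds become independent of the loss, of $\lambda$ and of the depth.

\begin{corollary}\label{cor:compress}
Let $(f^{(1)},\dots,f^{(L)})$ solve \eqref{eq:P} or the minimum-norm interpolation problem, and let $k\ge0$ be an integer. There is a deep ReLU network with the same fitted values and with $\norm{\tilde f^{(\ell)}}\le(1+2^{-k})\norm{f^{(\ell)}}$ for all $\ell$, in which every layer $\ell<L$ has at most $(k+2)M$ nonzero channels and $(k+2)MN$ neurons.
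\end{corollary}
\begin{proof}
Pass to a network solution as before, and treat $\ell=1,\dots,L-1$ in turn. Nothing is needed if $d_\ell\le(k+2)M$. Otherwise let $\tau_m$ be the sorted original channel norms of layer $\ell$. By item~3 of Lemma~\ref{lem:exchange}, the preceding step has increased none of them. Put $A=\{m:(k+1)M<m\le d_\ell\}$ and $\tau=\tau_{(k+1)M+1}$. Item~1 of Theorem~\ref{thm:main} gives
\[
\sum_{m\in A}\tau_m^2\le\tfrac43M\tau^2,\qquad
\tau\le2^{-k}\tau_{M+1}\le2^{-k}\norm{f^{(\ell)}}/M .
\]
By \eqref{eq:M}, Lemma~\ref{lem:exchange} replaces the channels in $A$ by at most $32N\le M$ channels of total norm at most $M\tau$. At the end, apply item~2 of Proposition~\ref{prop:known} to every channel.
\end{proof}

\section{Sharpness of the Representer Theorem}\label{sec:lower}
Each factor in the channel bound $N^{3/2}\log\kappa$ is needed, already for two layers.

\begin{theorem}\label{thm:lower}
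Let $L=2$ and $\Loss(y,y')=\norm{y-y'}_2^2$. There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $N$.
\begin{enumerate}
\item There are $N$ data points with $d_2\le N^{3/2}$, and $\lambda>0$, such that for every $d_1\ge d_2$ every solution of \eqref{eq:P} has $\kappa\le N^C$ and $r_1\ge cN^{3/2}/\log^4N$.
\item For every integer $n$ with $N\le n\le e^{cN}$, there are $N$ data points with $d_2=n+1$, and $\lambda>0$, such that for every $d_1\ge d_2$ every solution has $\log\kappa\le Cn$ and $r_1\ge n$. Every network solution has $K^{(1)}\ge n$.
\end{enumerate}
\end{theorem}

The proof passes through a finite-dimensional problem. Let $\mathcal B$ be the convex hull of the vectors $\pm u$ with $u\in\R^d$, $u\ge0$ and $\norm{u}_2\le1$.

\begin{definition}
Let $q_1,\dots,q_n\in\R^d$ be nonnegative vectors of Euclidean norm at most one, and put $\Sigma=\sum_j\norm{q_j}_2^{1/2}$. A \emph{$\xi$-factorization of length $r$} consists of $u_1,\dots,u_r\in\mathcal B$ and numbers $t_{jm}\ge0$ such that
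\[
\Big\|q_j-\sum_mt_{jm}u_m\Big\|_2\le\xi\quad\text{for all }j,
\qquad\sum_mc_m\le\Sigma+\xi,\qquad\text{where } c_m=\Big(\sum_jt_{jm}\Big)^{1/2}.
\]
\end{definition}

For $h:\R^d\to\R$, define $\Delta h\in\R^d$ by $(\Delta h)_i=h(\one+e_i)+h(\one-e_i)-2h(\one)$. This operator annihilates affine functions, and
\begin{equation}\label{eq:Delta}
(\Delta g_{w,b})_i=\rho\big(|w_i|-|w^\T\one-b|\big).
\end{equation}
By Lemma~\ref{lem:atoms}, $\Delta h/\norm{h}\in\mathcal B$ for every nonzero shallow network $h$.

\begin{lemma}\label{lem:reduction}
Let $d\ge2$, $N\ge2d+4$ and $0<\xi<1$, and let $q_1,\dots,q_n$ be as above. There are $N$ data points in $\R^d\times\R^{n+1}$ and $\lambda>0$ with the following property. For $L=2$, the squared loss and any $d_1\ge n+1$, every network solution has $\kappa\le(nN/\xi)^C$ and yields a $\xi$-factorization whose vectors are $u_m=\Delta f^{(1)}_m/\norm{f^{(1)}_m}$, taken over all but one of the nonzero channels. Here $C$ is absolute.
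\end{lemma}

\begin{lemma}\label{lem:factor}
\leavevmode
\begin{enumerate}
\item For large $d$ and $n=\lfloor d^{3/2}/\log^2d\rfloor$, there are $q_1,\dots,q_n\in d^{-1/2}\{0,1\}^d$ all of whose $(1/d)$-factorizations have length greater than $d^{3/2}/\log^4d$.
\item There is an absolute $\eta\in(0,1)$ with the following property. For $d=5s$ and $n\le e^{s/200}$, there are nonnegative unit vectors $\hat q_1,\dots,\hat q_n\in\R^d$, with pairwise inner products at most $1/4$, such that every $\eta^{2n+4}$-factorization of the vectors $q_j=\eta^{2j}\hat q_j$ contains, for each $j$, a vector within distance $1/32$ of $\hat q_j$.
\end{enumerate}
\end{lemma}

These lemmas are proved in Appendices~\ref{app:reduction} and~\ref{app:factor}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
As in the proof of Theorem~\ref{thm:main}, every solution has the same channel norms and fitted values as some network solution. It therefore suffices to treat network solutions. Item~1 follows from Lemma~\ref{lem:reduction} and item~1 of Lemma~\ref{lem:factor}, with $d=\lfloor(N-4)/2\rfloor$.

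For item~2, use item~2 of Lemma~\ref{lem:factor} with $s=\lfloor(N-4)/10\rfloor$. The $\hat q_j$ are more than distance one apart, so $r_1\ge n$. For each $j$, some $u_m$ satisfies $\hat q_j^\T u_m\ge31/32$. This $u_m$ is a convex combination of zero and vectors $\pm\Delta g_{w,b}$ that come from normalized neurons of the first layer. Since $\Delta g_{w,b}\ge0$, one of these neurons satisfies $\hat q_j^\T\Delta g_{w,b}\ge31/32$. By \eqref{eq:Delta}, the vector $\Delta g_{w,b}$ depends only on the hyperplane of the neuron and has norm at most one. As $\norm{\hat q_i+\hat q_j}_2\le\sqrt{5/2}<31/16$ for $i\ne j$, no neuron serves two indices. Hence $K^{(1)}\ge n$.
\end{proof}

\section{Conclusion}
We have shown that the solutions of the compositional problem of \cite{PN22} select their own bottleneck dimensions, and we have bounded these dimensions and the layer widths independently of the prescribed $d_\ell$. The exponent $3/2$ in the number of channels is optimal, and the factor $\log\kappa$ cannot be replaced by a polynomial in $N$.

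Three questions remain open. Our lower bounds treat the two factors separately, so we do not know whether their product is attained. We do not know whether the exponent $5/2$ in the number of neurons is optimal. Finally, our examples have many outputs, and better bounds may hold for scalar outputs.

\appendix

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}
We use two published results.

\begin{proposition}[Kiefer and Wolfowitz \cite{KW}]\label{prop:KW}
If finitely many vectors $z_m$ span a Euclidean space of dimension $k\ge1$, there is a probability vector $\pi$ such that $G=\sum_m\pi_mz_mz_m^\T$ is invertible on that space and $z_m^\T G^{-1}z_m\le k$ for all $m$.
\end{proposition}

\begin{proposition}[{special case of \cite[Theorem~3.1]{BSS}, after a change of basis}]\label{prop:BSS}
For finitely many $v_m\in\R^k$, there are $s_m\ge0$, at most $4k$ of them nonzero, such that
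$\sum_mv_mv_m^\T\preceq\sum_ms_mv_mv_m^\T\preceq9\sum_mv_mv_m^\T$.
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
If all $z_m$ vanish, take $I=\emptyset$. Otherwise all inverses below are taken on the span of the $z_m$. Take $\pi$ and $G$ from Proposition~\ref{prop:KW}, and put $p_m=1+N^2\pi_m$. Apply Proposition~\ref{prop:BSS} to the vectors $\sqrt{p_m}\,(z_m,\tau_m)\in\R^{N+1}$. Let $I$ be the support of $s$, so that $|I|\le8N$, and put $a_i=15\sqrt{s_ip_i}$.

Let $Z$ have columns $z_m$, and let $Y$ have columns $a_iz_i$. The leading $N\times N$ block of the lower inequality and the last diagonal entry of the upper inequality give
\[
YY^\T\succeq225\,(ZZ^\T+N^2G),\qquad
\sum_ia_i^2\tau_i^2\le9\cdot225\Big(\sum_m\tau_m^2+N^2\max_m\tau_m^2\Big).
\]
The bound on $\sum_ia_i\tau_i$ follows from the Cauchy--Schwarz inequality, since $8\cdot9\cdot225<128^2$.

Put $B=Y^\T(YY^\T)^{-1}Z$. Then $YB=Z$, and $B^\T B=Z^\T(YY^\T)^{-1}Z$ has norm at most $1/225$. Column $m$ of $B$ has squared Euclidean norm at most $z_m^\T G^{-1}z_m/(225N^2)\le1/(225N)$. Its $\ell^1$-norm is therefore at most $\sqrt8/15<1/5$.
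\end{proof}

\section{Proof of Lemma~\ref{lem:exchange}}\label{app:exchange}
\begin{proof}
Let $z_m\in\R^N$ list the values of $h_m$ at the given points. Apply Lemma~\ref{lem:cover} and put $\zeta_i=a_ih_i$ for $i\in I$. Define $\tilde h$ by placing the four channels $(\zeta_i,\zeta_i,-\zeta_i,-\zeta_i)$, for each $i\in I$, in the positions belonging to $A$, and filling the remaining positions of $A$ with zeros. This gives item~2.

It remains to replace each atom $\psi$ of $F$ by a shallow network $\tilde\psi$ such that $\tilde\psi\circ\tilde h=\psi\circ h$ at the given points and
\begin{equation}\label{eq:atomgain}
\norm{\tilde\psi}\le1-\tfrac1{10}\norm{w_A}_2^2 ,
\end{equation}
where $w_A$ is the restriction of the weight vector to $A$. Integrating against $\mu_j$ then gives items~1 and~3. The sign of the atom plays no role. We keep the constants and the coordinates outside $A$. We replace coordinate $m\in A$ by the linear function with coefficient $B_{im}$ on the first copy of $\zeta_i$, whose norm is at most $1/5$.

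Now let $\psi=g_{w,b}$. Put $p=Bw_A$ and $q=B\rho(w_A-b)$. At the given points,
\begin{equation}\label{eq:pq}
\sum_{m\in A}w_mh_m=\sum_ip_i\zeta_i,\qquad
\sum_{m\in A}\rho(w_m-b)h_m=\sum_iq_i\zeta_i .
\end{equation}
Let $s_i$, $i\in I$, be independent random variables defined as follows. If $q_i=0$, then $s_i=0$. Otherwise $s_i=2b+|q_i|$ with probability $|q_i|/(b+|q_i|)$, and $s_i=0$ with the remaining probability. Since $(2b+t)^2\le(4b+t)(b+t)$ for $t\ge0$,
\[
\E\rho(s_i-b)=|q_i|,\qquad\E s_i^2\le q_i^2+4b|q_i| .
\]
Define a random vector $\tilde w$ that agrees with $w$ outside $A$ and vanishes in the unused positions of $A$. On $(\zeta_i,\zeta_i,-\zeta_i,-\zeta_i)$, its entries are
\[
\begin{cases}
\big(s_i,\ -s_i-\rho(-p_i),\ -\rho(p_i),\ 0\big)&\text{if }q_i\ge0,\\[2pt]
\big(-\rho(-p_i),\ 0,\ s_i,\ -s_i-\rho(p_i)\big)&\text{if }q_i<0.
\end{cases}
\]
For every outcome, these four entries contribute exactly $p_i\zeta_i$ to $\tilde w^\T\tilde h$. Only the entry $s_i$ can exceed $b$, so their expected contribution to $\sum_m\rho(\tilde w_m-b)\tilde h_m$ is $q_i\zeta_i$. By \eqref{eq:g} and \eqref{eq:pq}, the finite average $\tilde\psi=\E g_{\tilde w,b}$ takes the required values.

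The squares of the four entries sum to at most $3s_i^2+2p_i^2$. The bounds on $B$ and the inequality $4b\rho(t-b)\le t^2$ give
\[
\norm{p}_2\le\tfrac15\norm{w_A}_2,\qquad\norm{q}_2\le\tfrac15\norm{w_A}_2,\qquad4b\norm{q}_1\le\tfrac15\norm{w_A}_2^2 .
\]
Therefore
\[
\E\norm{\tilde w}_2^2\le1-\norm{w_A}_2^2+2\norm{p}_2^2+3\norm{q}_2^2+12b\norm{q}_1\le1-\tfrac15\norm{w_A}_2^2 .
\]
Since $\norm{\tilde\psi}\le\E\norm{\tilde w}_2\le(\E\norm{\tilde w}_2^2)^{1/2}$, this proves \eqref{eq:atomgain}.
\end{proof}

\section{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}
Three collinear data points will force one dominant channel and keep the biases of the second layer away from zero. On a separate cluster of points the second-layer neurons are then inactive, so they act there only through the correction term in \eqref{eq:g}.

\begin{proof}
We write $O^*(t)$ for a quantity bounded in absolute value, or in norm, by $(nd)^{C}t$ with $C$ absolute. For a sufficiently large absolute constant $C_0$, put
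\[
\delta=\Big(\frac{\xi}{nd}\Big)^{C_0},\qquad\nu=\delta^{1/3},\qquad\gamma=\delta^4,\qquad
\varepsilon=\frac{\gamma^2}{2\delta},\qquad\lambda=\gamma^4,\qquad D=n+1 .
\]
Channels and outputs are numbered from $0$.

\medskip\noindent\emph{The data.}
Let $v=-\one/\sqrt d$. The inputs are $p_0=0$, $p_1=\delta v$, $p_2=(1+\delta)v$ and the cluster $X=\{\one\}\cup\{\one\pm e_i:1\le i\le d\}$. We repeat a point if $N>2d+4$. Put $h_j(x)=\rho(q_j^\T(x-\one))$. Then $\norm{h_j}=\norm{q_j}_2$, $\Delta h_j=q_j$, and $h_j$ vanishes at $p_0,p_1,p_2$. The label of an input $x$ has the coordinates
\[
y_0(x)=\frac{\rho(v^\T x)}{D},\qquad
y_j(x)=\frac{\rho(v^\T x-\delta)}{D}-\varepsilon h_j(x)\quad(1\le j\le n).
\]

\medskip\noindent\emph{An interpolant.}
Take the channels $-\rho(v^\T x)$ and $\gamma\norm{q_j}_2^{-1/2}h_j$, the latter being zero if $q_j=0$. With $\theta_j=\gamma\norm{q_j}_2^{1/2}/(2\delta^2)\le1/D$, take the outputs
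\[
\tfrac1D\,g_{-e_0,0}\qquad\text{and}\qquad
\big(\tfrac1D-\theta_j\big)g_{-e_0,\delta}+\theta_j\,g_{-e_0+2\delta e_j,\delta}\quad(1\le j\le n).
\]
This network fits the labels at $p_0,p_1,p_2$. On $X$, channel $0$ vanishes and channel $j$ lies in $[0,\gamma]$. So output $j$ equals $-\theta_j\delta$ times channel $j$, which is $-\varepsilon h_j$, and the network interpolates. Since $\sqrt{1+4\delta^2}\le1+2\delta^2$, each layer has norm at most $1+\gamma\Sigma$.

Now let $(z,F)$ be any network solution. Put $\tau_m=\norm{z_m}$, $S_1=\norm{z}$ and $S_2=\norm{F}$. Let $\mu_j$ represent $F_j$, and put $\mu=\sum_j\mu_j$. Comparison with the interpolant shows that all residuals are $O^*(\gamma^2)$ and that
\begin{equation}\label{eq:budget}
S_1+S_2\le2+2\gamma\Sigma .
\end{equation}
In particular $S\le3$, and we may take all the Lipschitz constants in \eqref{eq:kappa} equal to one. This gives the bound on $\kappa$.

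\medskip\noindent\emph{Step 1: one channel dominates.}
Let $a=z(p_2)-z(p_1)$, so that $|a_m|\le\tau_m$. Each label coordinate increases by $1/D$ from $p_1$ to $p_2$. By \eqref{eq:lip},
\begin{equation}\label{eq:incr}
1-O^*(\gamma^2)\le\int\sum_m|w_m||a_m|\,d\mu\le S_2\norm{a}_2\le S_1S_2 .
\end{equation}
With \eqref{eq:budget}, this gives $S_1S_2=1+O^*(\gamma)$, $S_1=1+O^*(\delta^2)$, $S_2=1+O^*(\delta^2)$ and $\norm{a}_2=S_1-O^*(\gamma)$. Since $\norm{a}_2^2\le\norm{a}_\infty S_1$, we can number the channels so that $|a_0|=S_1-O^*(\gamma)$. Thus
\begin{equation}\label{eq:dominant}
\tau_0-|a_0|=O^*(\gamma),\qquad\sum_{m\ge1}\tau_m=O^*(\gamma).
\end{equation}
Put $Q=\int\sum_{m\ge1}w_m^2\,d\mu\le S_2$. Every atom has $|w_0|\le1-\frac12\sum_{m\ge1}w_m^2$. So the first inequality in \eqref{eq:incr} gives
\[
1-O^*(\gamma^2)\le|a_0|(S_2-Q/2)+O^*(\gamma)\sqrt{S_2Q}.
\]
As $|a_0|S_2\le1+O^*(\gamma)$, we first obtain $Q=O^*(\gamma)$, and then $|a_0|(S_2-Q/2)\ge1-O^*(\gamma^{3/2})$. The arithmetic--geometric mean inequality gives $|a_0|+S_2-Q/2\ge2-O^*(\gamma^{3/2})$. Subtracting this from \eqref{eq:budget} yields
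\begin{equation}\label{eq:fine}
\sum_{m\ge1}\Big(\tau_m+\frac12\int w_m^2\,d\mu\Big)\le2\gamma\Sigma+O^*(\gamma^{3/2}).
\end{equation}

\medskip\noindent\emph{Step 2: the dominant channel is small on the cluster.}
Let $\sigma$ be the sign of $a_0$, and decompose $\sigma z_0$ into atoms. The deficit $\chi(\psi)=1-(\psi(p_2)-\psi(p_1))$ is nonnegative, and its integral is $\tau_0-|a_0|=O^*(\gamma)$. So the atoms with $\chi\ge1/(4d)$ have total mass $O^*(\gamma)$.

Suppose that $\chi(\psi)<1/(4d)$. Some affine piece of $\psi$ that meets the segment $[p_1,p_2]$ has a gradient $G$ with $v^\T G>1-1/(4d)$. Since $\norm{G}_2\le1$, we get $\norm{G-v}_2^2<1/(2d)$, and hence $G<0$. This excludes constants and, as $d\ge2$, signed coordinates. It also excludes $-g_{w,b}$. Indeed, the gradient $\rho(w-b)$ is nonnegative, while $-\min\{w,b\}<0$ forces $w>0$, in which case the piece $\{w^\T x\ge b\}$ misses the segment. So $\psi=g_{w,b}$, and there are two cases.
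\begin{itemize}
\item If $G=\min\{w,b\}$, then $w<0$. Hence $\psi=\rho(w^\T x-b)$, which vanishes for $x\ge0$.
\item If $G=-\rho(w-b)$, then $w>b$, and $\psi(x)=G^\T x$ on the ray through $v$. Here $1-\chi(\psi)=v^\T G\le1-b\sqrt d$, so $b\le\chi(\psi)$. For $x\ge0$ we have $|\psi(x)|\le b(1+\one^\T x)$.
\end{itemize}
In both cases $\psi(p_1)\ge\psi(p_0)=0$, and $\psi=O^*(\chi(\psi))$ on $X$. Integrating and using \eqref{eq:dominant}, we find
\begin{equation}\label{eq:small}
z(x)=O^*(\gamma)\ \text{ for }x\in X\cup\{0\},\qquad
s_1:=\sigma\big(z_0(p_1)-z_0(0)\big)\ge-O^*(\gamma).
\end{equation}
Also $|s_1|\le\tau_0\delta\le2\delta$.

\medskip\noindent\emph{Step 3: the biases of the second layer.}
Put $P(s)=z(0)+\sigma se_0$ and $s_2=s_1+|a_0|$. By \eqref{eq:lip} and \eqref{eq:dominant}, we have $z(p_1)=P(s_1)+O^*(\delta\gamma)$ and $z(p_2)=P(s_2)+O^*(\gamma)$. For a function $\psi$ on $\R^{d_1}$, write $\iota(\psi)=\psi(P(s_1))-\psi(P(0))$. The labels give
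\begin{equation}\label{eq:iota}
\iota(F_0)=\delta/D+O^*(\delta\gamma),\qquad\iota(F_j)=O^*(\delta\gamma)\quad(j\ge1).
\end{equation}
For an atom, define
\[
\chi'(\psi)=1-\frac{\psi(P(s_2))-\psi(P(s_1))}{|a_0|}\ \ge\ 1-|w_0|\ \ge\ 0 .
\]
The nonnegative numbers $\int\chi'\,d\mu_j=\norm{F_j}-1/(D|a_0|)+O^*(\gamma)$ sum to $O^*(\gamma)$. So each of them is $O^*(\gamma)$, and $\norm{F_j}=(1+O^*(\delta^2))/D$. Since $|\iota(F_0)|\le\norm{F_0}|s_1|$, it follows from \eqref{eq:small} and \eqref{eq:iota} that $s_1\ge(1-\nu/4)\delta$. Call an atom \emph{tight} if $\chi'\le\nu/4$. The other atoms have $\mu$-mass $O^*(\gamma/\nu)$, and each satisfies $|\iota(\psi)|\le2\delta$.

Suppose that $\sigma=1$. Then $P(s_1)$ and $P(s_2)$ are within $O^*(\delta)$ of $0$ and $e_0$, where every $g_{w,b}$ vanishes. The only tight atom is then the coordinate with index $0$. This gives $\iota(F_1)\ge\delta/(2D)$, contradicting \eqref{eq:iota}. Hence $\sigma=-1$, and
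\begin{equation}\label{eq:line}
g_{w,b}(P(s))=\rho\big(-w_0s+w^\T z(0)-b\big)+s\rho(w_0-b)+\text{const}.
\end{equation}
Call an atom \emph{regular} if it equals $+g_{w,b}$ with $w_0<0$ and $b\ge(1-\nu)\delta$. A tight atom $\psi$ has $|w_0|\ge1-\nu/4$ and is of one of three kinds.
\begin{itemize}
\item It is minus the coordinate with index $0$. Then $\iota(\psi)=s_1\ge\delta/2$.
\item It is $\pm g_{w,b}$ with $w_0>0$. The first term of \eqref{eq:line} is then $O^*(\gamma)$ for all $s\ge0$. So $\psi(P(s))$ is within $O^*(\gamma)$ of an affine function, whose slope is at least $1-\nu/4-O^*(\gamma)$. Again $\iota(\psi)\ge\delta/2$.
\item It is $\pm g_{w,b}$ with $w_0<0$. The function \eqref{eq:line} is nondecreasing, so the sign is $+$ and $\iota(\psi)\ge0$. If $\psi$ is not regular, then $\iota(\psi)\ge|w_0|s_1-b-O^*(\gamma)\ge\nu\delta/4$.
\end{itemize}
Thus $\iota\ge0$ on tight atoms, and $\iota\ge\nu\delta/4$ on tight atoms that are not regular. By \eqref{eq:iota}, the atoms that are not regular have $\mu_j$-mass $O^*(\gamma/\nu^2)$ for each $j\ge1$.

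\medskip\noindent\emph{Step 4: the factorization.}
By \eqref{eq:small}, a regular atom satisfies $\psi(z(x))=-\sum_{m\ge1}\rho(w_m-b)z_m(x)$ on $X$, and every atom satisfies $\Delta(\psi\circ z)=O^*(\gamma)$. For $j,m\ge1$, let $T_{jm}$ be the integral of $\rho(w_m-b)$ over the regular atoms with respect to $\mu_j$. Applying $\Delta$ to $F_j\circ z$ and to $y_j$ gives
\[
\varepsilon q_j=\sum_{m\ge1}T_{jm}\Delta z_m+O^*(\gamma^2/\nu^2).
\]
For the nonzero channels with $m\ge1$, put $u_m=\Delta z_m/\tau_m$ and $t_{jm}=T_{jm}\tau_m/\varepsilon$. Then $q_j-\sum_mt_{jm}u_m=O^*(\delta/\nu^2)=O^*(\nu)$. Moreover, $w_m^2\ge4b\rho(w_m-b)$ implies
\[
\tau_m+\frac12\int w_m^2\,d\mu\ge\tau_m+2(1-\nu)\delta\sum_jT_{jm}
\ge2\sqrt{2(1-\nu)\delta\varepsilon}\;c_m=2\gamma\sqrt{1-\nu}\;c_m .
\]
By \eqref{eq:fine}, $\sum_mc_m\le\Sigma+O^*(\nu)$. Both errors are at most $\xi$ when $C_0$ is large enough.
\end{proof}

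\section{Proof of Lemma~\ref{lem:factor}}\label{app:factor}
We order every factorization so that $c_1\ge c_2\ge\cdots$, and we append zero terms when convenient.

\begin{proof}[Proof of item 1]
Put $r=\lfloor d^{3/2}/\log^4d\rfloor$ and $k=\lceil d/\log^{5/4}d\rceil$. We count the tuples $(q_1,\dots,q_n)$ that have a $(1/d)$-factorization of length $r$. In such a factorization $\sum_mc_m\le2n$. Hence
\[
\sum_{j,m}t_{jm}\le4n^2\le4d^3,\qquad\sum_j\sum_{m>k}t_{jm}=\sum_{m>k}c_m^2\le4n^2/k .
\]
So at least half of the indices $j$ satisfy $\sum_{m>k}t_{jm}\le H:=8n/k$. Call these indices good.

Round each $u_m$ to a point $\bar u_m$ of a fixed $d^{-4}$-net of the unit ball with at most $(3d^4)^d$ points. For a good $j$, round $t_{j1},\dots,t_{jk}$ down to multiples of $d^{-2}$. These roundings change $\sum_mt_{jm}u_m$ by at most $5/d$.

The tail $\sum_{m>k}t_{jm}\bar u_m$ is the mean of a random vector with values in $\{0,H\bar u_1,\dots,H\bar u_r\}$. The average of $k$ independent copies has mean squared error at most $H^2/k$. So some such average lies within $H/\sqrt k\le8\log^{-1/8}d$ of the tail.

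Once the $\bar u_m$ are fixed, every good $q_j$ therefore lies within $o(1)$ of a fixed list of at most $(4d^5+1)^k(r+1)^k=e^{o(d)}$ vectors. A ball of radius $o(1)$ contains $e^{o(d)}$ points of $d^{-1/2}\{0,1\}^d$, since any two of them differ in $o(d)$ coordinates. We choose in turn the $\bar u_m$, the set of good indices, the good vectors and the remaining vectors. Since $r\log d=o(n)$, the number of tuples is at most
\[
(3d^4)^{dr}\cdot2^n\cdot e^{o(nd)}\cdot2^{nd/2}=2^{nd/2+o(nd)} .
\]
For large $d$ this is less than $2^{nd}$, the number of all tuples.
\end{proof}

\begin{proof}[Proof of item 2]
By Hoeffding's inequality, the fraction of words in $\{1,\dots,5\}^s$ that agree with a given word in more than $s/4$ positions is at most $e^{-s/200}$. We can therefore greedily choose $n$ words, any two of which agree in at most $s/4$ positions. Let $\hat q_j\in\R^{5s}$ be the one-hot encoding of word $j$, divided by $\sqrt s$, and put $\alpha_j=\frac32\hat q_j-\one/(2\sqrt s)$. The positive and negative parts of $\alpha_j$ are unit vectors. Hence $\norm{\alpha_j}_2=\sqrt2$, and $\alpha_j^\T u\le1$ on $\mathcal B$. Also $\alpha_j^\T\hat q_j=1$, and $\alpha_j^\T\hat q_i\le-1/8$ for $i\ne j$. Consequently,
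\begin{equation}\label{eq:neg}
\alpha_j^\T u\le-1/16\qquad\text{if } i\ne j\text{ and }\norm{u-\hat q_i}_2\le1/32 .
\end{equation}

We choose a small absolute $\theta>0$, and then $\eta>0$ small in terms of $\theta$. The constants in $O(\cdot)$ below depend on neither. Consider a $\xi$-factorization with $\xi=\eta^{2n+4}$. Here $\Sigma=\sum_{j=1}^n\eta^j$. Put $R_j=\sum_{m>j}c_m$. We prove by induction on $j=0,\dots,n$ that
\begin{equation}\label{eq:ind}
R_j\le(1+\theta)\eta^{j+1}\qquad\text{and}\qquad\norm{u_i-\hat q_i}_2\le1/32\quad(1\le i\le j).
\end{equation}
For $j=0$ this follows from $R_0\le\eta/(1-\eta)+\xi$.

Assume \eqref{eq:ind} for $j-1$, and put $E=\eta^j$, so that $\xi\le\eta^4E^2$. Applying $\alpha_j$ to the approximation of $q_j$ and using \eqref{eq:neg}, we get
\[
E^2-2\xi+\frac1{16}\sum_{m<j}t_{jm}\ \le\ \sum_{m\ge j}t_{jm}\ \le\ \sum_{m\ge j}c_m^2\ \le\ c_jR_{j-1}\ \le\ (1+\theta)^2E^2 .
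\]
It follows that $c_j=(1+O(\theta))E$, that $R_j=O(\theta)E$, and that $\sum_{m<j}t_{jm}=O(\theta)E^2$. Since $\sum_{m>j}t_{jm}\le R_j^2$, we also have $t_{jj}=(1+O(\theta))E^2$. The approximation of $q_j=E^2\hat q_j$ now gives $\norm{u_j-\hat q_j}_2=O(\theta)$, which is at most $1/32$.

For each $i\le j$, apply $\alpha_i$ to the approximation of $q_i$. By \eqref{eq:neg}, the terms with $m\le j$ and $m\ne i$ are nonpositive, so $\eta^{2i}-2\xi\le c_i^2+R_j^2$. This implies $c_i\ge\eta^i-(R_j^2+2\xi)/\eta^i$. Subtracting these inequalities from $\sum_mc_m\le\Sigma+\xi$ gives
\[
R_j\le\frac{\eta E}{1-\eta}+\xi+\frac{2(R_j^2+2\xi)}{E}\le(1+O(\eta))\eta E+\frac{2R_j^2}{E}.
\]
Because $R_j=O(\theta)E$, the last term is at most $R_j/4$, and so $R_j\le2\eta E$. Substituting this bound back gives $R_j\le(1+O(\eta))\eta E\le(1+\theta)\eta^{j+1}$. This completes the induction, and the case $j=n$ is the claim.
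\end{proof}

\end{document}
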